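# An exact penalty for switching Dirichlet control of the multidimensional wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking on the whole of a smooth bounded domain in $\mathbb R^n$, $n\ge2$, for the wave equation with Dirichlet controls on $N$ disjoint boundary patches, at most one of which may be active at a time. Part of each boundary component is uncontrolled. An $L^1$ penalty with explicit time-dependent weights is shown to be exact, and all its local minimizers are perfectly switching, for every target and every positive control cost. Under a condition on billiard rays, which holds for instance in every nonspherical ellipsoid and for every horizon, optimal switching controls exist for every target and the weights cannot be lowered. Under the same condition, existence holds without any convexity for all lower semicontinuous, quadratically coercive pointwise control costs. An example shows that the condition cannot be dropped from this last result.

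## 1 Introduction

A vector-valued control is perfectly switching if, at almost every time, at most one of its components is nonzero. Such controls do not form a weakly closed set, so the direct method does not produce an optimal one. We study this difficulty for the wave equation
$$
y_{tt}-\Delta y=0\ \text{ in }\Omega_T:=(0,T)\times\Omega,\qquad y=Bu\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_t(0)=0, \tag{1.1}
$$
where $Bv=\sum_{i=1}^Nv_i\chi_{\Gamma_i}$. Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary, and the $\Gamma_i\subset\partial\Omega$ are disjoint measurable sets of positive surface measure $|\Gamma_i|$. We assume that every component of $\partial\Omega$ contains a set of positive measure disjoint from $\Gamma:=\bigcup_i\Gamma_i$.

Let $S:L^2(0,T;\mathbb R^N)\to L^2(\Omega_T)$ be the solution operator of (1.1). For $\alpha>0$ and $y^d\in L^2(\Omega_T)$, the switching problem is
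$$
\min_u\ \frac12\|Su-y^d\|^2+\frac\alpha2\|u\|^2\qquad\text{s.t.}\quad u_iu_j=0\ \text{ a.e. for }i\ne j. \tag{P}
$$
Norms and inner products without subscript are those of $L^2$. Nonzero initial data can be absorbed into $y^d$.

Clason, Rund, Kunisch and Barnard [9] replace the constraint by an $L^1$ penalty, which leads to
$$
J_\beta(u)=\frac12\|Su-y^d\|^2+\frac\alpha2\|u\|^2+\sum_{i<j}\int_0^T\beta_{ij}\,|u_iu_j|\,dt .
$$
They treat parabolic equations and take $\beta_{ij}=\alpha$, for which $J_\beta$ is convex. They observe that perfect switching is then not guaranteed, ask for conditions that ensure it, and suggest an extension to hyperbolic equations. We allow continuous weights $\beta_{ij}:[0,T]\to[0,\infty)$ and show that the right choice for (1.1) is
$$
\beta^*_{ij}(t)=a_i(t)a_j(t),\qquad a_i(t)=\sqrt{\alpha+(T-t)|\Gamma_i|}. \tag{1.2}
$$

Part of the result needs a geometric condition. For $x\in\partial\Omega$, follow the unit speed billiard ray that leaves $x$ at time $0$ along the inner normal. Let $\Sigma_T$ be the set of those $x$ for which this ray meets $\partial\Omega$ only finitely often during $(0,T]$, and never tangentially or perpendicularly. The set $\Sigma_T$ is open. The condition is that
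$$
\text{almost every point of }\Gamma\text{ belongs to }\Sigma_T. \tag{A}
$$
It holds in every domain if $T$ is small. It holds for all $T$ in every analytic convex domain with positive curvatures that is not of constant width, and in a generic smooth convex domain with positive curvatures (Proposition 5.1).

**Theorem 1.1.** *In the above setting, let $N\ge2$ and $\alpha>0$.*

1. *For every $y^d$, each local minimizer of $J_{\beta^*}$ is perfectly switching. If $\beta\ge\beta^*$, then $J_\beta$ and (P) have the same infimum and the same global minimizers.*
2. *If (A) holds, then (P) has a solution for every $y^d$. Every minimizing sequence has a subsequence that converges strongly in $L^2$ to a solution.*
3. *Let (A) hold. If $\beta_{ij}(t)<\beta^*_{ij}(t)$ for some $i<j$ and some $t$, then $\inf J_\beta<\min\text{(P)}$ on a nonempty open set of targets. Moreover, $\beta^*$ is the only weight for which $J_\beta$ is weakly sequentially lower semicontinuous and has the same infimum as (P) for all targets.*

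In particular, under (A) the convex choice $\beta=\alpha$ is not exact. The existence statement is not tied to switching. Theorem 3.2 proves it, under (A), for every lower semicontinuous and quadratically coercive pointwise control cost, including integer constraints and $L^0$ costs.

The proof rests on the splitting
$$
S^*S=M+K,\qquad M(t)=(T-t)\operatorname{diag}(|\Gamma_1|,\dots,|\Gamma_N|). \tag{1.3}
$$
Under (A), the remainder $K$ is compact, so the multiplication operator $M$ gives the cost of infinitely fast oscillations. A short pulse costs strictly less than $M$ predicts, because $\chi_{\Gamma_i}\notin H^{1/2}(\partial\Omega)$. Consequently, $K$ has negative directions supported in every set of times of positive measure. This excludes singular arcs, whatever the target.

The closest earlier results are those of [9] and of Clason, Ito and Kunisch [7], where perfect switching depends on a property of the unknown adjoint state. Existence for all targets has been obtained by adding compactness to the problem, through an $H^1$ cost [8] or a bound in $BV$ [3]. Without such a modification, nonconvex tracking problems can be unsolvable; see [23] and Section 4.3. Relaxation and rounding then give approximate solutions [15]. Switching null controls are studied in [6, 25] and, for a string, in [11]. Classical existence theorems without convexity use a cost that is linear or concave in the state [1, 5], whereas ours is strictly convex in the state.

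Several ingredients of the proof are known. Moving the diagonal of a Hessian into a nonconvex term before convexifying is an established device in finite dimensions [10, 22]. Second variations of the wrong sign are used to prove bang-bang properties in [19]. The leading term of the boundary response in Lemma 2.2 appears in other forms in [12, 14], and a condition similar to (A) occurs in estimates for integrals of eigenfunctions [24]. To our knowledge, the negativity of $K$ and its consequences are new.

Section 2 establishes the properties of the splitting (1.3). Section 3 derives the existence theorem for general control costs, and Section 4 specializes it to prove Theorem 1.1. Section 5 verifies (A) for classes of domains and gives an unsolvable problem in a domain where (A) fails.

## 2 Control-to-state operator

We define the self-adjoint operator $K$ by (1.3). Condition (A) is assumed only where stated.

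### 2.1 Energy estimate

Let $(\phi_m)$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\phi_m=\lambda_m^2\phi_m$ and $\lambda_m>0$. Let $\nu$ be the outer normal and put $\psi_m=-\lambda_m^{-1}\partial_\nu\phi_m$. For $h\in L^2(\partial\Omega)$, write $h_m=\langle h,\psi_m\rangle$. The transposition solution with boundary datum $f$ and zero initial data is
$$
y(t)=\sum_m\phi_m\int_0^t\sin(\lambda_m(t-s))f_m(s)\,ds. \tag{2.1}
$$
For a real function $f$ with bounded support in time, set
$$
\mathcal E(f)=\sum_m\Big|\int e^{\mathrm i\lambda_ms}f_m(s)\,ds\Big|^2 ,
$$
and let $\mathcal E(\cdot,\cdot)$ be the associated symmetric bilinear form. We need the hidden regularity estimate of [18] with its precise leading constant.

**Lemma 2.1.** *There is a constant $C_0=C_0(\Omega)$ such that, for every bounded interval $I$, all real square summable sequences $(c_m),(s_m)$ and all $f\in L^2(I\times\partial\Omega)$,*
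$$
\int_I\Big\|\sum_m(c_m\cos\lambda_mt+s_m\sin\lambda_mt)\psi_m\Big\|^2dt\le(2+C_0|I|)\sum_m(c_m^2+s_m^2), \tag{2.2}
$$
$$
\mathcal E(f)\le(2+C_0|I|)\|f\|^2. \tag{2.3}
$$

*Proof.* It suffices to prove (2.2) for finite sums. The function $\varphi=\sum_m\lambda_m^{-1}(c_m\cos\lambda_mt+s_m\sin\lambda_mt)\phi_m$ solves the homogeneous wave equation, and
$$
E:=\|\varphi_t(t)\|^2+\|\nabla\varphi(t)\|^2=\sum_m(c_m^2+s_m^2).
$$
Choose a smooth vector field $X$ with $|X|\le1$ in $\Omega$ and $X=\nu$ on $\partial\Omega$. Multiplying the equation by $X\cdot\nabla\varphi$ gives
$$
\frac12\int_I\|\partial_\nu\varphi\|^2dt=\Big[\int_\Omega\varphi_t\,X\cdot\nabla\varphi\Big]_{\partial I}+\int_I\!\int_\Omega\Big(\frac{\operatorname{div}X}2(\varphi_t^2-|\nabla\varphi|^2)+\nabla\varphi\cdot DX\,\nabla\varphi\Big).
$$
Each endpoint contributes at most $E/2$, and the last integral is at most $C|I|E$. This proves (2.2), and (2.3) is the adjoint inequality. ∎

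In particular, $S$ is bounded. Applying (2.3) to $\cos(\lambda t)h$ and $\sin(\lambda t)h$ on $(0,1)$ gives $\sum_{|\lambda_m-\lambda|\le1}h_m^2\le C\|h\|^2$, uniformly in $\lambda$. Hence, for $L\ge1$,
$$
\sum_{\lambda_m\le L}h_m^2\le CL\|h\|^2,\qquad\sum_{\lambda_m>L}\lambda_m^{-2}h_m^2\le CL^{-1}\|h\|^2. \tag{2.4}
$$
By (2.2) and (2.4), the series
$$
\Theta(t)h=\sum_m\frac{\sin\lambda_mt}{\lambda_m}\,h_m\psi_m
$$
converges in $L^2_{\rm loc}(\mathbb R;L^2(\partial\Omega))$. We put $\theta_{h,\tilde h}(t)=\langle\Theta(t)h,\tilde h\rangle$, and write $\theta_{ij}$ when $h=\chi_{\Gamma_i}$ and $\tilde h=\chi_{\Gamma_j}$. These functions are odd and satisfy
$$
\int_0^\varepsilon|\theta_{h,\tilde h}|\,dt\le C\varepsilon\|h\|\|\tilde h\|\qquad(0<\varepsilon\le1). \tag{2.5}
$$
Indeed, the terms with $\lambda_m\le1/\varepsilon$ sum to at most $\varepsilon\sum|h_m\tilde h_m|\le C\|h\|\|\tilde h\|$ on $(0,\varepsilon)$. By (2.2) and (2.4), the remaining terms have $L^2(0,\varepsilon)$ norm at most $C\varepsilon^{1/2}\|h\|\|\tilde h\|$.

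Now square the coefficients in (2.1), use
$$
2\sin\lambda(t-s)\,\sin\lambda(t-s')=\cos\lambda(s-s')-\cos\lambda(2t-s-s'),
$$
and integrate the last cosine over $\max(s,s')<t<T$. Summation over $m$ yields
$$
\|Su\|^2=\frac12\int_0^T\mathcal E(\chi_{(0,t)}Bu)\,dt+\langle Ru,u\rangle, \tag{2.6}
$$
where $R$ is the Hilbert–Schmidt operator with kernel
$$
R_{ij}(s,s')=\tfrac14\theta_{ij}(|s-s'|)-\tfrac14\theta_{ij}(2T-s-s'). \tag{2.7}
$$

The form $\mathcal E$ can also be expressed through $\theta=\theta_{h,\tilde h}$. For $v,w\in C_c^\infty(I)$ and $\rho(\tau)=\int v(s+\tau)w(s)\,ds$,
$$
\mathcal E(vh,w\tilde h)=\sum_mh_m\tilde h_m\int\cos(\lambda_m\tau)\rho(\tau)\,d\tau=-\int\theta\rho'\,d\tau. \tag{2.8}
$$
If $\theta$ agrees on $(0,|I|)$ with a function in $C^1([0,|I|])$, integration by parts gives
$$
\mathcal E(vh,w\tilde h)=2\theta(0+)\int_Ivw\,ds+\int_I\!\int_I\theta'(|s-s'|)v(s)w(s')\,ds\,ds'. \tag{2.9}
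$$
By density, (2.9) then holds for all $v,w\in L^2(I)$.

### 2.2 Boundary response

For $h\in C^\infty(\partial\Omega)$, let $Dh$ be its harmonic extension and let $\Lambda h=\partial_\nu Dh$. Since $\langle Dh,\phi_m\rangle=h_m/\lambda_m$, the wave with boundary datum $t_+h$ that vanishes for $t<0$ is
$$
Y(t)=tDh-\sum_m\lambda_m^{-2}\sin(\lambda_mt)h_m\phi_m\qquad(t\ge0).
$$
Normal traces may be computed after mollifying in $t$, which makes the series converge in $H^2(\Omega)$. Thus
$$
\partial_\nu Y(t)=t\Lambda h+\Theta(t)h\qquad(t>0). \tag{2.10}
$$
Let $d=\operatorname{dist}(\cdot,\partial\Omega)$. Choose $\tau_0>0$ such that boundary normal coordinates are valid on $\{d\le2\tau_0\}$, and put $\kappa=\frac12\Delta d|_{\partial\Omega}$.

**Lemma 2.2.** *For $h\in C^\infty(\partial\Omega)$, the restriction of $\Theta(\cdot)h$ to $(0,\tau_0)$ extends to an element of $C^1([0,\tau_0];L^2(\partial\Omega))$, with*
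$$
\Theta(0+)h=h,\qquad\Theta'(0+)h=(\kappa-\Lambda)h .
$$

*Proof.* On $\{d\le2\tau_0\}$, set $U_0=0$ and solve the transport equations
$$
2\nabla d\cdot\nabla U_j+(\Delta d)U_j=\Delta U_{j-1},\qquad j=1,2,3,
$$
with boundary values $U_1=h$ and $U_2=U_3=0$. For $t\le\tau_0$, the function $Y_0=\sum_{j=1}^3U_j\,(t-d)_+^j/j!$ has boundary datum $t_+h$ and satisfies
$$
(\partial_t^2-\Delta)Y_0=-\tfrac16(\Delta U_3)(t-d)_+^3 .
$$
The right-hand side is $C^2$ in time with values in $L^2(\Omega)$ and vanishes for $t\le0$. Therefore $Y-Y_0\in C^1((-\infty,\tau_0];H^2(\Omega))$, and this difference vanishes for $t\le0$.

For $t>0$, the trace $\partial_\nu Y_0$ is a polynomial in $t$ of the form $h+t\,\partial_\nu U_1+O(t^2)$. The first transport equation gives $\partial_\nu U_1=\kappa h$. The claim follows from (2.10). ∎

**Lemma 2.3.** *If $h\in C_c^\infty(\Sigma_T)$ and $\tilde h\in C^\infty(\partial\Omega)$, then $\theta_{h,\tilde h}$ is smooth near every point of $(0,T]$.*

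*Proof.* We use the Melrose–Sjöstrand theorem [20], [17, Theorem 24.5.3]. It states that, away from the wave front set of the Dirichlet datum, the wave front set up to the boundary $WF_b(Y)$ is a union of maximally extended generalized bicharacteristics.

The wave front set of $t_+h$ lies over $\{0\}\times\operatorname{supp}h$ and consists of covectors whose component along $\partial\Omega$ is zero. Since $Y=0$ for $t<0$, every bicharacteristic in $WF_b(Y)\cap\{t>0\}$ issues from such a covector. It therefore starts as the normal ray from a point of $\operatorname{supp}h$. Up to time $T$ this ray has only finitely many reflections, all transversal, so its continuation is unique.

None of these reflections is perpendicular. The set $WF(\partial_\nu Y)$ is contained in the boundary part of $WF_b(Y)$, so over $(0,T]$ it contains no covector whose component along $\partial\Omega$ is zero. By the wave front bound for integration over a fibre [16, Theorem 8.2.12], the function $t\mapsto\langle\partial_\nu Y(t),\tilde h\rangle$ is smooth near every point of $(0,T]$. Now apply (2.10). ∎

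### 2.3 Compactness and negativity

**Proposition 2.4.** *The operator $\chi_IK\chi_I$ is compact for every interval $I\subset(0,T)$ with $|I|\le\tau_0$. If (A) holds, then $K$ is compact.*

*Proof.* For $h,\tilde h\in L^2(\partial\Omega)$, define an operator on $L^2(0,T)$ by
$$
\langle K_{h,\tilde h}v,w\rangle=\frac12\int_0^T\mathcal E(\chi_{(0,t)}vh,\chi_{(0,t)}w\tilde h)\,dt-\langle h,\tilde h\rangle\int_0^T(T-s)vw\,ds .
$$
It depends bilinearly on $(h,\tilde h)$, and its norm is at most $C\|h\|\|\tilde h\|$ by (2.3). By (2.6), the entries of $K-R$ are these operators with $h=\chi_{\Gamma_i}$ and $\tilde h=\chi_{\Gamma_j}$.

Let $h,\tilde h$ be smooth. By Lemma 2.2 and (2.9), the operator $\chi_IK_{h,\tilde h}\chi_I$ has the bounded kernel
$$
\tfrac12(T-\max(s,s'))\,\theta_{h,\tilde h}'(|s-s'|)
$$
on $I\times I$, and so it is compact. If in addition $\operatorname{supp}h\subset\Sigma_T$, Lemma 2.3 gives the same conclusion for $I=(0,T)$. Both claims now follow by approximation in $L^2(\partial\Omega)$, since under (A) each $\chi_{\Gamma_i}$ is a limit of functions in $C_c^\infty(\Sigma_T)$. ∎

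The next estimate is the central one. It does not use (A).

**Proposition 2.5.** *Let $w\in L^\infty(0,T;\mathbb R^N)$. For almost every $t_0\in(0,T)$ with $w(t_0)\ne0$, the pulses $w_\varepsilon=\chi_{(t_0,t_0+\varepsilon)}w$ satisfy*
$$
\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\langle Kw_\varepsilon,w_\varepsilon\rangle=-\infty .
$$

*Proof.* Let $t_0$ be a Lebesgue point of $w$ with $w(t_0)\neq0$ such that $2T-2t_0$ is a Lebesgue point of every $|\theta_{ij}|$. Put $I=(t_0,t_0+\varepsilon)$, $f_\varepsilon=Bw_\varepsilon$ and $b=Bw(t_0)$.

*Step 1: reduction to a nonnegative form.* By (2.3), the symmetric form
$$
P_\varepsilon(f,\tilde f)=(2+C_0\varepsilon)\langle f,\tilde f\rangle-\mathcal E(f,\tilde f)
$$
is nonnegative on $L^2(I\times\partial\Omega)$. By (2.5), (2.7) and the choice of $t_0$, we have $\langle Rw_\varepsilon,w_\varepsilon\rangle=O(\varepsilon^2)$. The quantity $\mathcal E(\chi_{(0,t)}f_\varepsilon)$ is $O(\varepsilon)$ uniformly in $t$. It vanishes before $I$ and equals $\mathcal E(f_\varepsilon)$ after $I$. Finally, $\langle Mw_\varepsilon,w_\varepsilon\rangle=(T-t_0)\|f_\varepsilon\|^2+O(\varepsilon^2)$. Hence (2.6) gives
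$$
\langle Kw_\varepsilon,w_\varepsilon\rangle=-\frac{T-t_0}2P_\varepsilon(f_\varepsilon,f_\varepsilon)+O(\varepsilon^2).
$$
It remains to show that $\ell:=\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}P_\varepsilon(f_\varepsilon,f_\varepsilon)$ is infinite.

*Step 2: if $\ell<\infty$, then $b\in H^{1/2}(\partial\Omega)$.* Let $h$ be smooth and $\varepsilon\le\tau_0$. For $f=f_\varepsilon$ and for $f=\chi_Ih$, Lemma 2.2 and (2.9) give
$$
P_\varepsilon(f,\chi_Ih)=C_0\varepsilon\int_I\langle f(s),h\rangle\,ds-\int_I\!\int_I\langle f(s),\Theta'(|s-s'|)h\rangle\,ds\,ds' .
$$
With $\tilde\Lambda=\Lambda-\kappa+C_0$, it follows that
$$
\varepsilon^{-2}P_\varepsilon(f_\varepsilon,\chi_Ih)\to\langle b,\tilde\Lambda h\rangle,\qquad\varepsilon^{-2}P_\varepsilon(\chi_Ih,\chi_Ih)\to\langle h,\tilde\Lambda h\rangle .
$$
The Cauchy–Schwarz inequality for $P_\varepsilon$ therefore yields
$$
\langle b,\tilde\Lambda h\rangle^2\le\ell\,\langle h,\tilde\Lambda h\rangle\qquad\text{for all }h\in C^\infty(\partial\Omega). \tag{2.11}
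$$
The Dirichlet-to-Neumann operator $\Lambda$ is nonnegative and has an orthonormal basis of smooth eigenfunctions. Moreover, $\langle\Lambda h,h\rangle+\|h\|^2$ is equivalent to $\|h\|^2_{H^{1/2}}$. Let $h$ be the projection of $b$ onto the first $k$ eigenfunctions, and put $E_k=\langle\Lambda h,h\rangle=\langle\Lambda h,b\rangle$. Then (2.11) gives
$$
E_k-C\|b\|^2\le\sqrt{\ell\,(E_k+C\|b\|^2)} .
$$
Thus $(E_k)$ is bounded, and $b\in H^{1/2}(\partial\Omega)$.

*Step 3: $b\notin H^{1/2}(\partial\Omega)$.* Since $b$ takes finitely many values, $|b(x)-b(x')|\le C|b(x)-b(x')|^2$. If $b$ were in $H^{1/2}$, then in every coordinate ball of dimension $n-1$ we would have
$$
\iint\frac{|b(x)-b(x')|}{|x-x'|^{n}}\,dx\,dx'<\infty .
$$
A measurable function with this property is constant [2, Proposition 1]. So $b$ would be constant on each component of $\partial\Omega$. It vanishes on a set of positive measure in each component, and hence $b=0$. This contradicts $w(t_0)\ne0$. ∎

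## 3 Convex analysis approach

Let $g:(0,T)\times\mathbb R^N\to\mathbb R\cup\{\infty\}$ be a Borel function that is lower semicontinuous in its second argument. Assume that there are $c,c'>0$ and $u^0\in L^2(0,T;\mathbb R^N)$ with
$$
g(t,v)\ge c|v|^2-c',\qquad\int_0^Tg(t,u^0(t))\,dt<\infty. \tag{3.1}
$$
For any $N\ge1$, we consider
$$
J(u)=\frac12\|Su-y^d\|^2+\int_0^Tg(t,u(t))\,dt .
$$

We move $M$ from the tracking term into the control cost and only then convexify. Put
$$
\tilde g(t,v)=g(t,v)+\tfrac12v\cdot M(t)v,\qquad\hat g(t,\cdot)=\tilde g(t,\cdot)^{**} .
$$
The biconjugate $\hat g$ is again a normal integrand [21, Theorem 14.50]. Define
$$
\hat J(u)=\int_0^T\hat g(t,u(t))\,dt+\frac12\langle Ku,u\rangle-\langle S^*y^d,u\rangle+\frac12\|y^d\|^2. \tag{3.2}
$$
The same expression with $\tilde g$ in place of $\hat g$ equals $J$, so $\hat J\le J$. The convex function $c|v|^2-c'+\frac12v\cdot M(t)v$ lies below $\tilde g$ and hence below $\hat g$. Therefore
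$$
\hat J(u)\ge\tfrac12\|Su-y^d\|^2+c\|u\|^2-c'T. \tag{3.3}
$$
If $\hat J(\bar u)<\infty$ and $\bar p:=S^*y^d-K\bar u$, then for every $w$,
$$
\hat J(\bar u+w)-\hat J(\bar u)=\int_0^T\big(\hat g(t,\bar u+w)-\hat g(t,\bar u)-\bar p\cdot w\big)\,dt+\frac12\langle Kw,w\rangle. \tag{3.4}
$$

**Lemma 3.1.** *Let $I\subset(0,T)$ be an open interval. Suppose that $\hat J(\bar u)<\infty$ and that $\bar u$ locally minimizes $\hat J$ among the controls that agree with $\bar u$ outside $I$. Then, for almost every $t\in I$, the point $\bar u(t)$ is the unique minimizer of both*
$$
v\mapsto\hat g(t,v)-\bar p(t)\cdot v\qquad\text{and}\qquad v\mapsto\tilde g(t,v)-\bar p(t)\cdot v,
$$
*and $\hat g(t,\bar u(t))=\tilde g(t,\bar u(t))$.*

*Proof.* Consider the product measurable set
$$
\big\{(t,z):t\in I,\ 0<|z|\le1,\ \hat g(t,\bar u(t)+z)-\hat g(t,\bar u(t))\le\bar p(t)\cdot z\big\}.
$$
Its projection $E$ onto $I$ is measurable, and it has a measurable selection $w$ on $E$ [4, Theorems III.22 and III.23]. Extend $w$ by zero.

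If $|E|>0$, Proposition 2.5 gives pulses $w_\varepsilon$ supported in $I$ with $\|w_\varepsilon\|\to0$ and $\langle Kw_\varepsilon,w_\varepsilon\rangle<0$. By (3.4), $\hat J(\bar u+w_\varepsilon)<\hat J(\bar u)$, a contradiction. Hence $|E|=0$. By convexity, $\bar u(t)$ is then the unique minimizer of the first function for almost every $t\in I$.

The second function is lower semicontinuous and coercive, so it has a minimizer. The two functions have the same infimum, and the first lies below the second. Every minimizer of the second is thus a minimizer of the first, with the same value. ∎

**Theorem 3.2.** *Let $g$ be as above and let $y^d\in L^2(\Omega_T)$.*

1. *Every local minimizer $\bar u$ of $\hat J$ with finite value satisfies $J(\bar u)=\hat J(\bar u)$. The functionals $J$ and $\hat J$ have the same infimum and the same global minimizers.*
2. *If (A) holds, then $\hat J$ is weakly sequentially lower semicontinuous and $J$ attains its infimum. Every minimizing sequence of $J$ or $\hat J$ has a subsequence that converges strongly to a minimizer.*

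*Proof.* (1) The first claim is Lemma 3.1 with $I=(0,T)$.

Next, let $\hat J(u)<\infty$, and divide $(0,T)$ into finitely many intervals of length at most $\tau_0$. Minimize $\hat J$ with respect to the values of the control on the first interval, keeping the other values fixed. A minimizer exists: the functional is coercive by (3.3), the convex integral in (3.2) is weakly lower semicontinuous, and the remaining terms are weakly sequentially continuous by Proposition 2.4. By Lemma 3.1, $\hat g=\tilde g$ along the new control on this interval.

Repeat this on each of the other intervals in turn. Later steps do not change the values on earlier intervals, so the final control $u'$ satisfies $J(u')=\hat J(u')\le\hat J(u)$. Thus $\inf J=\inf\hat J$. A minimizer of $J$ minimizes $\hat J$ because $\hat J\le J$. The converse follows from the first claim.

(2) Under (A), $K$ is compact, so $\hat J$ is weakly sequentially lower semicontinuous. Let $(u_k)$ be a minimizing sequence of $\hat J$. By part 1, this includes the minimizing sequences of $J$. By (3.3), a subsequence converges weakly to a minimizer $\bar u$ of $\hat J$, which also minimizes $J$.

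By Lemma 3.1, the functions
$$
D_k=\hat g(\cdot,u_k)-\hat g(\cdot,\bar u)-\bar p\cdot(u_k-\bar u)
$$
are nonnegative. By (3.4) and the compactness of $K$, they tend to zero in $L^1$, and hence almost everywhere along a subsequence. For almost every $t$, the points $u_k(t)$ thus form a minimizing sequence of a coercive, lower semicontinuous function whose only minimizer is $\bar u(t)$. Hence $u_k\to\bar u$ almost everywhere.

Finally, $\hat g\ge c|v|^2-c'$ and Young's inequality give $\frac c2|u_k|^2\le D_k+F$ for a fixed $F\in L^1(0,T)$. Vitali's theorem yields convergence in $L^2$. ∎

The theorem applies, for example, to the indicator function of any nonempty finite subset of $\mathbb R^N$. It also applies to a quadratic cost plus the number of nonzero components, and to the nonconvex switching cost of [7].

## 4 Switching penalty

We now take $g(v)=\frac\alpha2|v|^2$ if $v$ has at most one nonzero component, and $g(v)=\infty$ otherwise. Minimizing $J$ is then Problem (P). Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$.

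### 4.1 Exactness and switching relation

With $a_i$ from (1.2), we have
$$
\hat g(t,v)=\frac12\Big(\sum_{i=1}^Na_i(t)|v_i|\Big)^2, \tag{4.1}
$$
which is a weighted version of the convex penalty of [9]. Indeed, the right-hand side is convex and agrees with $\tilde g$ on the coordinate axes. Conversely, let $r=\sum_ia_i|v_i|>0$. Then $v$ is the convex combination, with weights $a_i|v_i|/r$, of the points $r\operatorname{sign}(v_i)e_i/a_i$ with $v_i\neq0$. At each of these points $\tilde g=r^2/2$.

*Proof of Theorem 1.1, parts 1 and 2.* By (4.1),
$$
\hat g(t,v)-\frac12v\cdot M(t)v=\frac\alpha2|v|^2+\sum_{i<j}a_i(t)a_j(t)|v_iv_j| ,
$$
so $\hat J=J_{\beta^*}$. A control has finite $J$ exactly when it is perfectly switching. For $\beta\ge\beta^*$, we also have $\hat J\le J_\beta\le J$. All claims now follow from Theorem 3.2. ∎

Lemma 3.1 also gives a pointwise switching relation. The minimizers of $\tilde g(t,v)-q\cdot v$ are the points $q_je_j/a_j(t)^2$, where $j$ maximizes $|q_i|/a_i(t)$. The lemma says that for $q=\bar p(t)$ there is only one such point.

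**Corollary 4.1.** *Let $\bar u$ be a local minimizer of $J_{\beta^*}$, and let $\bar p=M\bar u-S^*(S\bar u-y^d)$. For almost every $t$, either $\bar p(t)=\bar u(t)=0$, or a single index $j$ maximizes $|\bar p_i(t)|/a_i(t)$ and*
$$
\bar u(t)=a_j(t)^{-2}\,\bar p_j(t)\,e_j .
$$

Thus the analogue of the singular arc of [9] has measure zero outside the set where the control vanishes. The strong convergence in Theorem 1.1 gives stability and convergence of time discretizations.

**Corollary 4.2.** *Assume (A). Let $u_k$ either solve (P) for data $(\alpha_k,y^d_k)\to(\alpha,y^d)$ in $(0,\infty)\times L^2(\Omega_T)$, or be optimal among the perfectly switching step functions on time grids with mesh size tending to zero. Then a subsequence converges strongly to a solution of (P).*

*Proof.* It suffices to show that $(u_k)$ is a minimizing sequence. In the first case it is bounded, and the objectives converge uniformly on bounded sets. In the second case, approximate a solution of (P) by step functions and project their values onto the union of the coordinate axes. The projection at most doubles the error, so the discrete optimal values converge to that of (P). ∎

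### 4.2 Other choices of the weight

*Proof of Theorem 1.1, part 3.* By continuity, there is $t_0\in(0,T)$ with $r:=\beta_{ij}(t_0)/\beta_{ij}^*(t_0)<1$. Put $I=(t_0,t_0+\varepsilon)$ and
$$
\zeta_\varepsilon=\varepsilon^{-1/2}\chi_I,\qquad q=a_i(t_0)e_i+a_j(t_0)e_j,\qquad y^d=S\big(\zeta_\varepsilon M(t_0)^{-1}q\big).
$$
Since $K$ is compact, $\|K\chi_I\|\to0$ as $\varepsilon\to0$. Hence $S^*y^d=\zeta_\varepsilon q+o(1)$ in $L^2$.

Let $u$ solve (P) for this target. Comparison with the zero control bounds $\|u\|$ independently of $\varepsilon$. With $u'=\chi_Iu$,
$$
\|Su\|^2\ge\|Su'\|^2+2\langle Ku',u-u'\rangle=\langle Mu',u'\rangle+o(1).
$$
As $u$ is perfectly switching, pointwise minimization gives
$$
J(u)-\frac12\|y^d\|^2\ge\int_I\Big(\frac12\sum_la_l^2u_l^2-\zeta_\varepsilon\,q\cdot u\Big)dt+o(1)\ge-\frac12+o(1).
$$
On the other hand, the control $v=(1+r)^{-1}\zeta_\varepsilon\big(e_i/a_i(t_0)+e_j/a_j(t_0)\big)$ satisfies
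$$
J_\beta(v)-\frac12\|y^d\|^2\to\frac{1+r}{(1+r)^2}-\frac2{1+r}=-\frac1{1+r}<-\frac12 .
$$
So $\inf J_\beta<\min J$ for small $\varepsilon$. Both $\sqrt{2\inf J_\beta}$ and $\sqrt{2\min J}$ are $1$-Lipschitz functions of $y^d$, so the gap persists for nearby targets.

The functional $J_{\beta^*}$ is exact and weakly sequentially lower semicontinuous by Theorem 3.2. Suppose that $J_\beta$ has both properties. We have just shown that $\beta\ge\beta^*$. For $i<j$, let $u_k$ alternate between $e_i/a_i$ and $e_j/a_j$ on intervals of length $T/(2k)$. Then $u_k\rightharpoonup u=\frac12(e_i/a_i+e_j/a_j)$, and $\hat g=\frac12$ along both $u_k$ and $u$. By (3.2),
$$
J_\beta(u)\le\lim_kJ_\beta(u_k)=\lim_k\hat J(u_k)=J_{\beta^*}(u).
$$
This forces $\beta_{ij}=\beta^*_{ij}$. ∎

The functional $J_{\beta^*}$ is not convex. For $u=e_1/a_1+e_2/a_2$ and pulses $w_\varepsilon$ of $w=e_1/a_1-e_2/a_2$, its second difference at $u$ equals $\langle Kw_\varepsilon,w_\varepsilon\rangle$, which Proposition 2.5 makes negative.

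### 4.3 Relation to distributed control

Existence for every target fails in the setting of [9]. Consider the heat equation with $N\ge2$ disjoint interior control domains $\omega_i$, observed on all of $\Omega$. Its solution operator $S_0$ is compact and injective. Choose $0\ne\zeta\in C_c^\infty(0,T)$ and $\eta\in C_c^\infty(\Omega)$ with $\int_{\omega_i}\eta=1$ for all $i$. Set
$$
\bar u=\frac\zeta{2\alpha}(e_1+e_2),\qquad y^d=S_0\bar u-(\partial_t+\Delta)(\zeta\eta).
$$
Then $S_0^*(y^d-S_0\bar u)=(\zeta,\dots,\zeta)$. Thus $\bar u$ satisfies the optimality system of the convex problem with $\beta=\alpha$, and by injectivity it is the only solution.

Rapid alternation between $\zeta e_1/\alpha$ and $\zeta e_2/\alpha$ approaches the same value. An optimal switching control would therefore solve the convex problem, so none exists.

## 5 Examples

### 5.1 Domains satisfying the geometric condition

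**Proposition 5.1.** *Condition (A) holds for every choice of the patches in each of the following cases.*

1. *$\Omega$ is arbitrary and $T\le\tau_0$.*
2. *$\Omega$ is convex with analytic boundary and positive principal curvatures, $\Omega$ is not of constant width, and $T$ is arbitrary.*
3. *$\Omega$ belongs to a certain dense $G_\delta$ subset of the smooth convex domains with positive principal curvatures, in the $C^\infty$ topology of support functions, and $T$ is arbitrary.*

*Proof.* (1) Normal rays do not meet the boundary during $(0,\tau_0]$.

For (2) and (3), note first that a chord through the interior of a convex domain is transversal at both ends. Reflections also cannot accumulate in finite time (cf. [13]). To see this, let $\ell_k$ be the length of the $k$th chord, and let $\gamma_k$ be the sine of its initial angle with the tangent plane. Comparison with inner and outer tangent balls gives $C^{-1}\gamma_k\le\ell_k\le C\gamma_k$. Taylor expansion along the chord of a defining function with unit gradient on $\partial\Omega$ gives $\gamma_{k+1}=\gamma_k+O(\ell_k^2)$. Hence $\gamma_{k+1}\ge(1-C\ell_k)\gamma_k$. If $\sum\ell_k$ were finite, then $\gamma_k$, and with it $\ell_k$, would be bounded away from zero, a contradiction.

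It therefore suffices to show that, for each $k$, the set $Z_k\subset\partial\Omega$ of points whose normal ray is perpendicular at its $k$th impact has measure zero.

(2) The billiard map is analytic, so $Z_k$ is the zero set of an analytic function on the connected manifold $\partial\Omega$. If $|Z_k|>0$, then $Z_k=\partial\Omega$. In that case the length of the ray up to its $k$th impact has zero derivative with respect to the starting point, by the reflection law and perpendicularity at both ends. This length is therefore constant. The largest and the smallest width of $\Omega$ are both attained by chords that are normal at both ends. Along these chords, the length is $k$ times the respective width. Hence $\Omega$ has constant width, which was excluded.

(3) Parametrize $\partial\Omega$ by its outer normal. The condition defining $Z_k$ is closed jointly in the support function and the normal. The spherical measure of $Z_k$ is thus upper semicontinuous in the support function, and the domains for which all $Z_k$ are null form a $G_\delta$ set. By (2), this set contains all admissible analytic support functions with nonconstant even part, and these are dense. ∎

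### 5.2 A problem without solution

When normal rays return, a later control can cancel an earlier one. Diffraction makes this cancellation imperfect at every finite frequency, which favours ever faster oscillation.

Let $\Omega\subset\mathbb R^2$ be smooth, bounded and convex, with $\Omega\cap\{|x_1|<5\}=(-5,5)\times(0,\frac12)$. Take $N=1$, $\Gamma=(-\frac32,\frac32)\times\{0\}$ and $T=\frac54$.

**Proposition 5.2.** *In this setting and for all sufficiently small $\varepsilon>0$, the infimum of $\|Su\|^2$ over the controls with $|u|=1$ on $(0,\varepsilon)\cup(1,1+\varepsilon)$ and $u=0$ elsewhere equals $3\varepsilon$ and is not attained. Hence (A) cannot be omitted from the existence statement of Theorem 3.2.*

*Proof.* *Step 1: the function $\theta=\theta_{11}$.* First let $h$ be smooth and supported near $\Gamma$. Put $H(x)=\int h(x'+x)h(x')\,dx'$ and
$$
\Phi(\rho)=\frac1\pi\int(\rho-x^2)_+^{-1/2}H(x)\,dx .
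$$
In the half-plane $z>0$, the wave with boundary datum $\delta(t)h$ is $-2\partial_zG*_{x_1}h$, where $G=\frac1{2\pi}(t^2-x_1^2-z^2)_+^{-1/2}$ for $t>0$. Its integral against $h(x_1)$ is $W(t,z)=-\partial_z\Phi(t^2-z^2)$.

By finite speed of propagation and the method of images, the corresponding integral in $\Omega$ is $\sum_{j\ge0}\big(W(t,j+z)-W(t,j+1-z)\big)$ for $t<3$. Hence (2.10) gives, in the sense of distributions on $(0,3)$,
$$
\theta_{h,h}''(t)=\sum_{j\in\mathbb Z}\partial_z^2\,\Phi(t^2-z^2)\big|_{z=j}.
$$
This identity passes to the limit $h\to\chi_\Gamma$ in $L^2$. In the limit, $H=(3-|x|)_+$ and $\Phi(\rho)=3\chi_{\{\rho>0\}}-\frac2\pi\rho_+^{1/2}$ for $\rho<9$. So $\theta$ is smooth on $(0,3)\setminus\{1,2\}$, and on $(0,2)$
$$
\theta'=c_1+\frac2\pi\log t+6\delta_1+\frac4\pi\chi_{\{t>1\}}\Big(\operatorname{arcosh}t-\frac t{\sqrt{t^2-1}}\Big) \tag{5.1}
$$
for some constant $c_1$.

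The odd function $\theta$ thus has locally bounded variation on $(-2,2)$. By (2.6) and (2.8), $S^*S-R$ has the kernel $\frac12(T-\max(s,s'))\theta'(s-s')$, where $\theta'$ now includes the mass $2\theta(0+)\delta_0$. Compactness on short intervals (Proposition 2.4) forces $\theta(0+)=|\Gamma|=3$.

*Step 2: the quadratic form.* Let $\varepsilon<\frac18$ and $u(t)=v_1(t)+v_2(t-1)$, with $v_1,v_2$ supported in $[0,\varepsilon]$. Put $w_i(t)=(\frac14-t)^{1/2}v_i(t)$. Let $V$ be convolution with $e^{-\sigma}\sigma_+^{-1/2}$, and write $\|\cdot\|_s$ for the norm of $H^s(\mathbb R)$. Separating the Dirac masses and the inverse square root in (5.1), we obtain
$$
\|Su\|^2=3\|v_1\|^2+3\|w_1+w_2\|^2-\frac{2\sqrt2}\pi\langle Vw_1,w_2\rangle+Q(w_1,w_2). \tag{5.2}
$$
With $\sigma=s'-s$, the kernels of the quadratic form $Q$ are finite sums of smooth functions of $(s,s')$, each multiplied by one of
$$
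1,\quad\log|\sigma|,\quad|\sigma|,\quad|\sigma|\log|\sigma|,\quad\chi_{\{\sigma>0\}},\quad\sigma_+^{1/2}.
$$
After a smooth cutoff, each of these has Fourier transform $O((1+|\xi|)^{-1})$. Expanding the smooth factors in Fourier series therefore gives
$$
|Q(w_1,w_2)|\le C\big(\|w_1\|_{-1/2}^2+\|w_2\|_{-1/2}^2\big),
$$
with $C$ independent of $\varepsilon$.

*Step 3: the infimum.* The symbol of $V$ is $\sqrt\pi(1+\mathrm i\xi)^{-1/2}$. Hence $\langle Vw,w\rangle\ge c\|w\|_{-1/4}^2$ and $\|Vw\|\le C\|w\|_{-1/2}$. With $r=w_1+w_2$, (5.2) and Young's inequality give
$$
\|Su\|^2\ge3\|v_1\|^2+2\|r\|^2+c\|w_1\|^2_{-1/4}-C\big(\|w_1\|^2_{-1/2}+\|r\|^2_{-1/2}\big).
$$
For $w$ supported in $[0,\varepsilon]$, we have $\|w\|_{-1/2}\le o(1)\|w\|_{-1/4}$ as $\varepsilon\to0$, uniformly in $w$. This follows from Rellich's theorem, because no nonzero element of $H^{-1/4}$ is supported at a point. For small $\varepsilon$ the negative terms can therefore be absorbed, and every admissible control satisfies
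$$
\|Su\|^2\ge3\varepsilon+\tfrac c2\|w_1\|_{-1/4}^2>3\varepsilon .
$$
Now take $v_2=-v_1$, and let $v_1$ alternate between $1$ and $-1$ on ever shorter intervals of equal length. Then $w_1\to0$ in $H^{-1/4}$, and (5.2) tends to $3\varepsilon$. ∎

## 6 Conclusion

For Dirichlet patch control of the wave equation in dimension at least two, with observation on the whole domain, the $L^1$ switching penalty with the weights (1.2) is exact and all its local minimizers are perfectly switching. This holds for every target, every $\alpha>0$ and any number of controls. Under (A), these weights are the smallest exact ones, and optimal controls exist and are strongly stable along subsequences. The penalized functional is, however, no longer convex.

Proposition 5.2 uses a time-dependent binary constraint, so it does not decide whether (P) itself is always solvable when (A) fails, for example in a ball with a long horizon. Observation on a subdomain, Neumann controls, and bounds on the number of switches for smooth targets also remain open.
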